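# An Optimal Reduction from Reinforcement Learning to the Multi-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a discounted Markov decision process with $S$ states, effective horizon $H=1/(1-\gamma)$, values normalized to $[0,1]$, and arbitrary action sets. Suppose that some bandit algorithm finds an $\eta$-greedy action, for a given state and value vector, from $T(\eta)$ samples. We show that if $\eta T(\eta)$ is nonincreasing, then this algorithm, used as a black box, yields an $\varepsilon$-optimal policy from $\tilde O\big(S\,T(\varepsilon/80H)+SH/\varepsilon^2\big)$ samples. Thus the black box costs, up to logarithms, one bandit problem per state. For $T(\eta)\propto\eta^{-2}$ this improves the reduction of Even-Dar, Mannor and Mansour (2006) by a factor of $H^3$. With a variance-sensitive black box, the same reduction attains the minimax rate for finite action sets at every accuracy. For general $T$ the cost is governed by $S\max_{k\le H}k\,T(k\varepsilon/H)$, and we prove a matching lower bound when $S$ is polynomially large in $H$. In particular, value iteration makes a nearly optimal number of exact greedy calls.

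## 1. Introduction

Once the optimal value function of a Markov decision process (MDP) is known, choosing an action in each state is a multi-armed bandit (MAB) problem. Errors add up over the effective horizon $H$, so an $\varepsilon$-optimal policy calls for accuracy about $\varepsilon/H$ in each of these $S$ problems. In reinforcement learning (RL) the value function is unknown, and each of the $S$ problems depends on the solutions of the others. We ask how many samples this dependence costs.

Even-Dar, Mannor and Mansour (2006, Section 4.3) made the question precise by treating a probably approximately correct (PAC) bandit algorithm as a black box. The actions may then have any structure, provided that the black box knows how to use it. Their reduction runs about $H$ phases of value iteration and calls the black box in every state and phase, at accuracy $\varepsilon/H^2$. The accuracy can be relaxed to $\varepsilon/H$ by monotone updates (Sidford et al., 2018) or nonstationary policies (Scherrer and Lesner, 2012). The $H$ phases remain, and we know of no reduction from PAC bandits that avoids them.

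For finite, unstructured action sets the minimax rate is known (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020; Li et al., 2024), and recent work sharpens its logarithmic factors (Zurek and Chen, 2026). These methods sample every action and reuse the samples across value vectors. A black box does not allow this, since it may pull entirely different arms when the vector changes. Other reductions use no-regret learners (Cheng et al., 2020; Jin et al., 2021; Kash et al., 2024). They require a guarantee against changing rewards, which a PAC algorithm does not give.

We show that the phases are unnecessary. The table compares the bounds when $\eta T$ is nonincreasing in $\eta$. It omits logarithms, constants and an additive $SH/\varepsilon^2$. For unnormalized values, replace $\varepsilon$ by $\varepsilon/H$.

| Reduction | Samples | Example |
|---|---|---|
| Even-Dar et al. (2006) | $SH\,T(\varepsilon/H^2)$ | $SdH^5/\varepsilon^2$ for $T=d/\eta^2$ |
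| Phases with monotone updates | $SH\,T(\varepsilon/H)$ | $SdH^3/\varepsilon^2$ for $T=d/\eta^2$ |
| Theorem 6 | $S\,T(\varepsilon/H)$ | $SdH^2/\varepsilon^2$ for $T=d/\eta^2$ |
| Theorem 6, variance-sensitive box | $S\,T(\varepsilon,\varepsilon/H)$ | $SdH/\varepsilon^2$ for $T=d/(\lambda\eta)$ |

Our algorithm searches for the value function with cutting planes, so it needs only $\tilde O(S)$ violated Bellman inequalities. The difficulty is to find each one without scanning all the states. We draw states from an urn in which every detected violation adds a ticket for its state. No single iterate is certified, but no state can stay in violation for long, and so the *average* iterate nearly satisfies every Bellman inequality.

Several ingredients have precedents:

- centroid cuts (Grünbaum, 1960; Bertsimas and Vempala, 2004);
- sampling Bellman constraints (de Farias and Van Roy, 2004) and reweighting violated constraints (Clarkson, 1995);
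- lowering the weight of a hypothesis instead of deleting it (Littlestone and Warmuth, 1994);
- mixing many coarse tests with few fine ones, as in Levin's work investment strategy (see Goldreich, 2014);
- the total variance argument (Azar et al., 2013), of which Lemma 8 is a one-step form.

### Overview of the paper

Section 2 defines the black box and collects three tools. Section 3 presents the reduction. Section 4 shows that no other reduction does substantially better, whatever the function $T$. Section 5 applies the result to finite and to linearly parameterized action sets.

## 2. Model and Preliminaries

### 2.1 Markov Decision Processes

There are $S$ states. Each has a nonempty, possibly infinite set of actions, and all maps are assumed measurable. A *sample* of a pair $(s,a)$ is an independent draw of a reward $r\in[0,1]$ and a next state $s'$. Any pair may be sampled at any time.

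Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The value of a policy is
$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tr_t\Big]\in[0,1],$$
and $V^*=\sup_\pi V^\pi$. Algorithms output deterministic stationary policies. A policy is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ in every state. If a finite set $\mathcal R$ of pairs contains an action for each state, then $V^{\mathcal R}$ denotes the optimal value using only $\mathcal R$.

For a vector $V$ and a sample of $(s,a)$, put
$$x_V=(1-\gamma)r+\gamma V(s')-V(s),\qquad g_V(s)=\sup_a\mathbb E_{s,a}[x_V].$$
If $V\in[0,1]^S$ then $|x_V|\le1$. The function $g_V(s)$ is convex in $V$. Monotonicity of the Bellman operator gives
$$g_V\le c\ \text{ in all states}\ \Longrightarrow\ V^*\le V+cH,\tag{1}$$
$$g_V(s)\le \max_{s'}\big(V(s')-V^*(s')\big)^++V^*(s)-V(s).\tag{2}$$

We write $\Lambda=\ln(eSH/(\varepsilon\delta))$, and $\tilde O$ hides powers of $\Lambda$.

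### 2.2 The Bandit Black Box

**Definition 1** *An algorithm $B$ is a black box with sample complexity $T$ if the following holds for every state $s$, every $V\in[0,1]^S$, every $\lambda\in(0,1/40]$ and every $\eta\in(0,1]$. The call $B(s,V,\lambda,\eta)$ takes at most $T(\lambda,\eta)$ samples and returns an action $a$ that, with probability at least $1/2$, satisfies*
$$\mathbb E_{s,a}[x_V+\lambda x_V^2]\ \ge\ g_V(s)-\eta .$$

We take $T$ to be nonincreasing in both arguments.

**Remark 2** An $(\eta,1/2)$-PAC algorithm for the bandit with rewards $(1-\gamma)r+\gamma V(s')$ meets this requirement even without the term $\lambda x_V^2$. We call such a box *plain* and write $T(\eta)$. The extra term forgives errors on noisy arms, so a box that exploits it can be cheaper.

### 2.3 Three Tools

**Lemma 3** *Let $c,h\in[0,1/4]$, and let $f$ be the average of $x+cx^2$ over $m$ independent copies of a random variable $x\in[-1,1]$. For $u\ge0$, each of the events*
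$$f\ge\mathbb E[x+(c+h)x^2]+u,\qquad f\le\mathbb E[x+(c-h)x^2]-u$$
*has probability at most $e^{-hmu/2}$.*

**Proof** Let $\xi=x+cx^2$ and $\beta=h/2$. Then $\xi^2\le2x^2$ and $|\beta\xi|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm\beta\xi}\le\exp(\pm\beta\mathbb E\xi+\beta h\mathbb Ex^2)$. Multiply over the copies and apply Markov's inequality. ■

**Lemma 4** (Grünbaum, 1960; Lovász and Vempala, 2007) *Under a log-concave probability density on $\mathbb R^S$, every closed half-space containing the centroid has probability at least $1/e$.*

The last tool solves an MDP with few actions. Appendix A derives it from Li et al. (2024).

**Lemma 5** *Given $\mathcal R$ and $\alpha,\delta'\in(0,1)$, one can compute a policy $\pi$ that uses only $\mathcal R$, and a vector $L'$, such that $V^{\mathcal R}-\alpha\le L'\le V^\pi$ with probability at least $1-\delta'$. The number of samples is $O\big(|\mathcal R|H\alpha^{-2}\ln^2(e|\mathcal R|H/(\alpha\delta'))\big)$.*

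## 3. Learning in MDPs with a Bandit Black Box

**Theorem 6** *Let $B$ be a black box with sample complexity $T$, let $\varepsilon,\delta\in(0,1)$, and put*
$$\Gamma=\sup_{1\le k\le H}\ k\;T\Big(\frac{\varepsilon}{80},\frac{k\varepsilon}{80H}\Big).$$
*With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal policy. On every run, the calls to $B$ take $O(\Lambda^5S\,\Gamma)$ samples and the rest of the algorithm takes $\tilde O(SH/\varepsilon^2)$ samples. If $\eta T(\lambda,\eta)$ is nonincreasing in $\eta$, then $\Gamma=T(\varepsilon/80,\varepsilon/(80H))$.*

The algorithm maintains a small set $\mathcal R$ of retained actions and a lower estimate $L\le V^{\mathcal R}$. It stops collecting actions once it has certified that $L$ is close to $V^*$. At that point all actions outside $\mathcal R$ can be eliminated. We first describe the procedure that collects actions and produces certificates.

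### 3.1 Urn Cutting

The procedure receives $\mathcal R$, a vector $L\in[0,1]^S$, a nonempty set $X$ of states, and numbers $\lambda\le1/40$ and $\delta'$. Write $\langle V\rangle_X$ for the average of $V$ over $X$. The search takes place in the polytope
$$D=\big\{V\in[0,1]^S:\ L-\lambda\le V\le L+43\lambda,\ \ \langle V-L\rangle_X\le6\lambda\big\},$$
which has positive volume. Let $\eta=\lambda/H$, let $K$ be the least power of two with $K\ge9H$, and set
$$M=\Big\lceil12S\ln(176H)+6\ln\frac3{\delta'}\Big\rceil,\qquad N=\Big\lceil160(S+M)K\ln\frac{eMS}{\delta'}\Big\rceil,\qquad m_k=\Big\lceil\frac{4\ln N}{\lambda k\eta}\Big\rceil .$$

> **Input:** $\mathcal R,L,X,\lambda,\delta'$
>
> **Output:** an enlarged $\mathcal R$, and either IMPROVED or a vector $\bar V$
>
> Let $w$ be the indicator function of $D$. Create an urn with $S+M$ slots. Fill $S$ of them with one ticket for each state.
>
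> **for** $t=1,\dots,N$:
>
> 1. Let $V_t$ be the centroid of $w$.
> 2. Draw a slot uniformly. Independently, draw a level $k\in\{1,2,4,\dots,K\}$ with probability $k/(2K-1)$. If the slot is empty, go to the next $t$. Otherwise let $s$ be its state.
> 3. Let $a=B(s,V_t,\lambda,k\eta)$.
> 4. Take $m_k$ fresh samples of $(s,a)$. For $U\in\mathbb R^S$, let $f_t(U)$ be the average of $x_U+\frac32\lambda x_U^2$ over these samples, and let $\ell_t(U)=\big(f_t(U)/(k\eta)-2\big)^+$.
> 5. If $\ell_t(V_t)\ge1$, make a *cut at $s$*: add $(s,a)$ to $\mathcal R$, put a ticket for $s$ in an empty slot, and replace $w$ by $we^{-\ell_t}$. If this is the $M$th cut, **return** IMPROVED.
>
> **return** $\bar V=\frac1N\sum_tV_t$
>
> **Algorithm 1:** Urn Cutting

**Proposition 7** *Suppose that on input $L\le V^{\mathcal R}\le V^*\le L+40\lambda$. With probability at least $1-2\delta'$ both of the following hold.*

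*(a) If the procedure returns IMPROVED, then the enlarged set satisfies $\langle V^{\mathcal R}-L\rangle_X>3\lambda$.*

*(b) If it returns $\bar V$, then $V^*\le\bar V+6\lambda$ in every state.*

We prove this through three lemmas. Condition on everything up to step 4 of round $t$, and fix $U\in[0,1]^S$ and $u\ge0$. Lemma 3 with $c=3\lambda/2$ and $h=\lambda/2$ gives
$$\mathbf P\big[f_t(U)\ge\mathbb E_{s,a}[x_U+2\lambda x_U^2]+uk\eta\big]\le N^{-u},\tag{3}$$
$$\mathbf P\big[f_t(U)\le\mathbb E_{s,a}[x_U+\lambda x_U^2]-uk\eta\big]\le N^{-u}.\tag{4}$$

Say that $U$ is *consistent* with $(s,a)$ if $\mathbb E_{s,a}[x_U+2\lambda x_U^2]\le\eta$. The first lemma finds a box of consistent vectors by applying a slightly concave function to $V^{\mathcal R}$.

**Lemma 8** *For any $\mathcal R$ there is a set $G\subseteq[0,1]^S$ of volume at least $(\eta/4)^S$ such that every $U\in G$ is consistent with every pair of $\mathcal R$ and satisfies $V^{\mathcal R}-\lambda\le U\le V^{\mathcal R}+3\lambda$.*

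**Proof** Let $W=V^{\mathcal R}$ and $\psi(v)=v+8\lambda v(1-v)$. The function $\psi$ is concave and increasing, maps $[0,1]$ onto itself, and satisfies $v\le\psi(v)\le v+2\lambda$. Put $U_0=\psi\circ W$ and
$$G=\{U\in[0,1]^S:\|U-U_0\|_\infty\le\eta/4\}.$$
The volume bound and the two inequalities are immediate.

Fix $(s,a)\in\mathcal R$ and write $z=x_W$, so that $\mathbb Ez\le0$. Since $r\le\psi(r)$ and $\psi$ is concave,
$$x_{U_0}\le\psi\big((1-\gamma)r+\gamma W(s')\big)-\psi(W(s))=\psi'(W(s))\,z-8\lambda z^2 .$$
Hence $\mathbb Ex_{U_0}\le-8\lambda\mathbb Ez^2$.

On $[0,1]$ the function $v(1-v)$ is 1-Lipschitz and at most $1/4$. Also $|W(s')-W(s)|\le|z|+1/H$. Therefore
$$|x_{U_0}-z|\le8\lambda\Big(|z|+\frac5{4H}\Big)\le\frac{|z|}5+10\eta .$$
For $U\in G$ we have $|x_U-x_{U_0}|\le\eta/2$. It follows that $x_U^2\le(1.2|z|+10.5\eta)^2\le4z^2+221\eta^2$, and
$$\mathbb E[x_U+2\lambda x_U^2]\le-8\lambda\mathbb Ez^2+\frac\eta2+8\lambda\mathbb Ez^2+442\lambda\eta^2\le\eta ,$$
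because $\lambda\eta\le1/1600$. ■

The final set $\mathcal R$ depends on all the samples, and so does its box $G$. We therefore cannot apply (3) directly to the points of $G$. The next proof integrates (3) over all of $D$ instead.

**Lemma 9** *Statement (a) of Proposition 7 holds with probability at least $1-\delta'$.*

**Proof** Since $x_U$ is affine in $U$, the functions $f_t$ and $\ell_t$ are convex, and $w$ stays log-concave. At a cut, convexity gives a closed half-space containing $V_t$ on which $\ell_t\ge1$. By Lemma 4 this half-space carries at least a quarter of the mass of $w$. Each cut thus multiplies $\int w$ by at most $1-\frac14(1-\frac1e)\le e^{-1/6}$. After $M$ cuts,
$$\int w\le e^{-M/6}\operatorname{vol}(D).\tag{5}$$

Let $\Phi(U)$ be the sum of $\ell_t(U)$ over the rounds whose tested pair is consistent with $U$, whether or not a cut is made. In such a round, (3) gives $\mathbf P[\ell_t(U)>u]\le N^{-1-u}$. Since $\ln N\ge2$, the conditional expectation of $e^{\ell_t(U)}$ is at most
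$$1+\int_0^\infty e^uN^{-1-u}\,du\le1+\frac1N .$$
Hence $\mathbb Ee^{\Phi(U)}\le e$ for each fixed $U\in D$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$,
$$\int_De^{\Phi}\le\frac e{\delta'}\operatorname{vol}(D).\tag{6}$$

Suppose that (6) holds, that $M$ cuts are made, and that the final set $\mathcal R$ has $\langle V^{\mathcal R}-L\rangle_X\le3\lambda$. This set still satisfies $L\le V^{\mathcal R}\le L+40\lambda$, so its box $G$ from Lemma 8 lies in $D$. Every cut was made with a pair of $\mathcal R$, so $w\ge e^{-\Phi}$ on $G$. By the Cauchy–Schwarz inequality, (5) and (6),
$$\operatorname{vol}(G)^2\le\int_Ge^{\Phi}\int_Ge^{-\Phi}\le\frac e{\delta'}\,e^{-M/6}\operatorname{vol}(D)^2 .$$
But $\operatorname{vol}(D)/\operatorname{vol}(G)\le\big(44\lambda/(\eta/4)\big)^S=(176H)^S$. This gives $M\le12S\ln(176H)+6\ln(e/\delta')$, contradicting the choice of $M$. ■

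**Lemma 10** *Statement (b) of Proposition 7 holds with probability at least $1-\delta'$.*

**Proof** Fix a state $s$ and write $g_t=g_{V_t}(s)$. Let $n_t$ be the number of tickets of $s$ at the start of round $t$. Let $p_t$ be the conditional probability, given the past, of a cut at $s$ in that round. Since $V_t\in D$, inequality (2) gives $g_t\le84\lambda<10K\eta$.

Suppose that $g_t\ge5\eta$. Then some level $k$ satisfies $5k\eta\le g_t<10k\eta$. State $s$ and this level are drawn with probability at least $\frac{n_t}{S+M}\cdot\frac k{2K}$. With probability at least $1/2$, the box then returns an action with $\mathbb E[x_{V_t}+\lambda x_{V_t}^2]\ge4k\eta$. By (4) with $u=1$, a cut follows with probability at least $1/2$. So in all cases
$$g_t\le5\eta+80(S+M)K\eta\;\frac{p_t}{n_t}.\tag{7}$$

Let $\zeta_t=1/n_t$ if round $t$ makes a cut at $s$, and let $\zeta_t=0$ otherwise. Every such cut raises $n_t$ by one, so
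$$\sum_t\zeta_t\le1+\frac12+\dots+\frac1M\le\ln(eM).$$
The conditional mean of $\zeta_t$ is $p_t/n_t$, and $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$. Hence $\exp\sum_{i\le t}\big(p_i/(2n_i)-\zeta_i\big)$, stopped when the procedure returns, is a supermartingale. With probability at least $1-\delta'/S$, therefore,
$$\sum_t\frac{p_t}{n_t}\le2\ln\frac{eMS}{\delta'}.$$

If all $N$ rounds are completed, then convexity, (7) and the choice of $N$ give
$$g_{\bar V}(s)\le\frac1N\sum_tg_t\le6\eta .$$
A union bound over the states and (1) yield $V^*\le\bar V+6\lambda$. ■

Lemmas 9 and 10 together prove Proposition 7.

### 3.2 The Reduction

Let $J=41(1+\log_2S)\lceil\log_2(2/\varepsilon)\rceil$ and $\delta'=\delta/(5J)$.

> **Input:** $\varepsilon,\delta$ and a black box $B$
>
> **Output:** a policy
>
> Let $\mathcal R$ contain one arbitrary action per state. Set $L=0$ and $\Delta=1$.
>
> **while** $\Delta>\varepsilon/2$:
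>
> 1. Set $\lambda=\Delta/40$, and let $X$ be the set of all states.
> 2. While $X\ne\emptyset$, run Urn Cutting$(\mathcal R,L,X,\lambda,\delta')$.
>    - If it returns IMPROVED, apply Lemma 5 with $\alpha=2\lambda$ and set $L=\max(L,L')$.
>    - If it returns $\bar V$, remove from $X$ every state with $\bar V(s)\le L(s)+13\lambda$.
> 3. Halve $\Delta$.
>
> **return** the policy given by Lemma 5 with $\alpha=\varepsilon/2$
>
> **Algorithm 2:** Bandit-to-MDP Reduction

To make the sample bound hold on every run, the algorithm aborts with an arbitrary policy if it would call Urn Cutting more than $J$ times. It also aborts if one call draws some level $k$ more than $2Nk/K$ times.

**Proof of Theorem 6** The number of draws of level $k$ in $N$ rounds is binomial, with mean between $80k\ln(e/\delta')$ and $Nk/K$. By the Chernoff bound, summed over the levels, a call exceeds one of its limits with probability at most $\delta'$.

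A union bound shows that, with probability at least $1-\delta$, no limit is exceeded in the first $J$ calls and all the accompanying uses of Proposition 7 and Lemma 5 succeed, including the final use of Lemma 5. We work on this event.

*Correctness.* We show that $L\le V^{\mathcal R}\le V^*\le L+\Delta$ holds throughout. It holds initially, and it is preserved when $\mathcal R$ grows and when $L$ is updated. A state removed from $X$ satisfies
$$V^*(s)\le\bar V(s)+6\lambda\le L(s)+19\lambda\le L(s)+\Delta/2 .$$
Since $L$ never decreases, the invariant survives the halving of $\Delta$. At the end $V^{\mathcal R}\ge V^*-\varepsilon/2$, so the returned policy is $\varepsilon$-optimal.

*Number of calls.* After IMPROVED, the update raises $\langle L\rangle_X$ by more than $3\lambda-2\lambda=\lambda$. As $0\le V^*-L\le40\lambda$, this happens at most 40 times for the same $X$.

If $\bar V$ is returned, then $\bar V\in D$. The vector $\bar V-L+\lambda$ is then nonnegative and has average at most $7\lambda$ on $X$, so at least half of $X$ is removed. Each value of $\Delta$ therefore needs at most $41(1+\log_2S)$ calls, and the total is at most $J=O(\Lambda^2)$.

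*Samples.* We have $M=O(S\Lambda)$ and $N/K=O(S\Lambda^2)$. One call thus uses each of the $O(\Lambda)$ levels $k$ at most $O(kS\Lambda^2)$ times.

Since $\lambda>\varepsilon/80$, we have $kT(\lambda,k\eta)\le\Gamma$ for $k\le H$. For $H<k\le K<18H$, monotonicity gives $kT(\lambda,k\eta)\le18\Gamma$. The black box therefore takes $O(\Lambda^5S\,\Gamma)$ samples in all.

Step 4 takes $\tilde O(SH/\varepsilon^2)$ samples in all, because $km_k=O(\Lambda H/\varepsilon^2)$. So do the uses of Lemma 5, because $|\mathcal R|\le S+JM=O(S\Lambda^3)$. ■

**Remark 11** The theorem counts samples only. For computation, note that the proof needs just a point $V_t\in D$ such that every closed half-space containing it carries a quarter of the mass of $w$. Such points can be obtained by averaging draws from $w$ (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007).

## 4. A Matching Lower Bound

The quantity $\Gamma$ charges each state for $k$ calls at accuracy about $k\varepsilon/H$. We now show that each of these charges can be forced. The bound applies to all learning algorithms, including those that know the class and ignore the black box.

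**Theorem 12** *Let $\gamma\ge1/2$ and $\varepsilon\le1/32$, and let $T:(0,1]\to\{1,2,\dots\}$ be nonincreasing. Let $k$ be an integer with $1\le k\le H$ and $34k^4\le S$. There is a class of MDPs with $S$ states and a common plain black box of sample complexity at most $T$, for which the following holds. Any algorithm that is $\varepsilon$-optimal with probability at least $1/2$ on every member must, in the worst case, take at least*
$$\frac1{30}\,S\,k\;T\Big(\frac{32k\varepsilon}H\Big)$$
*samples.*

The case $k=1$ matches the term $S\,T(\varepsilon/(80H))$ of Theorem 6 for every $S\ge34$. If $S\ge34H^4$, the best choice of $k$ matches $S\,\Gamma$ for every $T$. Both statements are up to logarithms and a constant factor in $\varepsilon$. The additive term $SH/\varepsilon^2$ is absorbed whenever $T(\eta)\ge\eta^{-2}$.

**The construction.** Put $n=S-2$, $m=32k^2$ and $T_0=T(32k\varepsilon/H)$. Note that $n\ge32k^4$. The states are a goal $0$, a pit $\bot$, and ordinary states $1,\dots,n$. The goal and the pit are absorbing, with rewards $\frac12+16\varepsilon$ and $0$.

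In an ordinary state, every action pays $\frac12$. It stays in place with probability $1-k/H$ and otherwise *moves*. There are two kinds of action.

- A *spread* action is a set $Z\subseteq\{0,\dots,n\}$ of size $m$. It moves to a uniform element of $Z$.
- A *direct* action is a pair $(j,i)$ with $j\in\{0,\dots,n\}$ and $i\in[0,1)$. It moves to $\bot$ with probability $32\varepsilon$ and to $j$ otherwise.

A member of the class is specified by distinct ordinary states $s_1,\dots,s_k$ and keys $i_1,\dots,i_k\in(0,1)$. Let $s_0=0$. Each $s_t$ with $t\ge1$ has two exceptions to the rules above.

- The *secret* action $(s_{t-1},i_t)$ moves only to $s_{t-1}$.
- A spread action $Z$ that contains $s_{t-1}$ *displays* the secret with probability $1/T_0$. It does so by paying $\frac12\pm\frac{s_{t-1}+i_t}{2n+2}$ with a fair random sign, which leaves the mean reward unchanged.

**Lemma 13** *The class has a plain black box with sample complexity at most $T$.*

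**Proof** Call the spread actions and the actions $(j,0)$ *public*. Their means $\mathbb E[x_V]$ are known, and every action other than a secret has the mean of a public one. A secret exceeds $(s_{t-1},0)$ by at most $32k\varepsilon/H$. So for $\eta\ge32k\varepsilon/H$, the box returns the best public action without sampling.

For smaller $\eta$, let $Z$ consist of the $m$ states of $\{0,\dots,n\}$ with the largest entries of $V$. The box samples $Z$ exactly $T_0\le T(\eta)$ times. It returns the best among the public actions and the secret, if one was displayed.

A secret whose target lies outside $Z$ is no better than $Z$. A secret whose target lies in $Z$ is displayed with probability at least $1-1/e$. Hence the returned action is exactly greedy with probability at least $1/2$. ■

**Lemma 14** *Every $\varepsilon$-optimal policy uses the secret action at $s_k$.*

**Proof** Let $v=V^*-\frac12$. Then $v\le16\varepsilon$, $v(0)=16\varepsilon$ and $v(\bot)=-\frac12$. Repeating an action until it moves discounts the next state by $\beta=\gamma k/(1+\gamma k)$. Following the secrets therefore gives
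$$v(s_k)\ge16\varepsilon\beta^k\ge16\varepsilon e^{-2}>2\varepsilon .$$

Let $v_0\ge0$ be the largest value of $v$ on ordinary states off the path. After a direct move that is not secret, the expectation of $v$ is at most $0$. After a spread move it is at most $b+v_0$, where $b=16\varepsilon(k+1)/m$. Thus $v_0\le\beta(b+v_0)$, which gives $v_0\le\gamma kb$.

A policy that avoids the secret at $s_k$ therefore has
$$V^\pi(s_k)-\tfrac12\le\beta(b+\gamma kb)=\gamma kb\le\varepsilon ,$$
and is not $\varepsilon$-optimal. ■

**Lemma 15** *Draw the path and the keys uniformly at random. An algorithm that takes at most $Q$ samples outputs the secret action at $s_k$ with probability at most $14Q/(nkT_0)$.*

**Proof** The keys are continuous, so almost surely the algorithm neither samples nor outputs a secret before it is displayed. It suffices to bound the probability that the secret of $s_k$ is displayed.

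Attach to each sample an independent coin with heads probability $1/T_0$, and let displays occur only on heads. Call a sample of a spread action with heads a *probe*. The expected number of probes is at most $Q/T_0$.

Consider a modified simulator with a counter $p$, initially $0$. While $p<k$, a probe raises the counter by one if it is made at $s_{p+1}$, or if it is the $\lfloor n/4\rfloor$th probe since the counter took its current value. The simulator displays the secret of $s_t$ only if $t\le p+1$, where $p$ is the value before the probe. It treats undisplayed secrets as ordinary direct actions.

Call a probe $(s,Z)$ a *jump* if $s=s_t$ and $s_{t-1}\in Z$ for some $t\ge p+2$. The true and modified simulators can be coupled to agree until the first jump. So the secret of $s_k$ is displayed in the true run only if the modified run has a jump or reaches $p=k$.

In the modified run, condition on the past, including the history of the counter and $s_1,\dots,s_p$. Then $s_{p+1}$ is uniform among the unused ordinary states that have not been probed since the counter took its current value. Each later $s_t$, given its predecessors, is uniform among the unused ordinary states. Each of these choices has at least $n/2$ options.

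A probe therefore hits $s_{p+1}$ with probability at most $2/n$. It is a jump with probability at most
$$k\cdot\frac{2m}n\cdot\frac2n=\frac{128k^3}{n^2}\le\frac4{nk}.$$
Thus a jump occurs with probability at most $4Q/(nkT_0)$.

Since $\lfloor n/4\rfloor\ge n/8$, the expected final value of the counter is at most $(2/n+8/n)Q/T_0$. By Markov's inequality it reaches $k$ with probability at most $10Q/(nkT_0)$. ■

**Proof of Theorem 12** Lemma 13 supplies the black box. Lemmas 14 and 15 give $Q\ge nkT_0/28$. Since $n\ge16S/17$, this is at least $SkT_0/30$. ■

The same construction limits planning. An *exact greedy oracle* takes $(s,V)$ and returns a maximizer of $\mathbb E_{s,a}[x_V]$.

**Corollary 16** *Let $\gamma\ge1/2$, $\varepsilon\le1/32$ and $S\ge34H^4$. Consider randomized algorithms that call an exact greedy oracle and may also look up, free of charge, the mean reward and transition law of any action they name. Finding an $\varepsilon$-optimal policy with probability $1/2$ requires $\Omega(SH)$ oracle calls in the worst case.*

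**Proof** Take $T\equiv1$ and $k=\lfloor H\rfloor$. The sampling rule in Lemma 13 implements an exact greedy oracle with one sample per call. A lookup needs no samples, because almost surely the named action is either not secret or already displayed. Now apply Theorem 12. ■

Value iteration makes $\tilde O(SH)$ such calls. In this model, therefore, neither exact policy evaluation nor a clever order of updates saves more than a logarithm. The lower bounds of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) concern synchronous methods whose iterates stay in the span of earlier updates. Corollary 16 has neither restriction, though it uses infinite action sets.

## 5. Applications

We give two black boxes that exploit the term $\lambda x_V^2$. The first recovers the known minimax rate, which is $SAH^3/\varepsilon^2$ in unnormalized units. Thus the reduction loses only logarithms even for unstructured actions.

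**Corollary 17** *With at most $A$ actions per state, $\tilde O(SA\ln(4A)\,H/\varepsilon^2)$ samples suffice for every $\varepsilon\in(0,1)$.*

**Proof** Sample each action $\lceil8\ln(4A)/(\lambda\eta)\rceil$ times, and return the one with the largest average of $x_V+\frac\lambda2x_V^2$. Apply Lemma 3 with $c=h=\lambda/2$. With probability at least $1/2$, every average lies between $\mathbb E[x_V]-\eta/2$ and $\mathbb E[x_V+\lambda x_V^2]+\eta/2$. Definition 1 is therefore met, and Theorem 6 applies. ■

**Corollary 18** *Suppose that each state has finitely many actions, with known features $\phi_s(a)\in\mathbb R^d$, and that the law of $(r,s')$ is a linear function of $\phi_s(a)$. This function is unknown and may differ between states. Then $\tilde O(Sd^2H/\varepsilon^2)$ samples suffice, up to powers of $\ln d$, for every $\varepsilon\in(0,1)$ and any number of actions.*

Viewing this model as a linear MDP of dimension $Sd$ and applying the general bound of Kitamura et al. (2023) gives $S^2d^2$ in place of $Sd^2$. The proof, in Appendix B, applies variance-weighted regression, as they do, but only to a single bandit problem.

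## 6. Future Directions

Our bound is optimal in the worst case over action structures with a given bandit complexity. A particular structure may be easier, and we have not optimized the logarithms.

Three questions remain open. The first is whether states with different complexities $T_s$ can be handled at cost $\sum_sT_s$ instead of $S\max_sT_s$. The second is the number of exact greedy calls needed when $S$ is smaller than $H^4$. The third is whether a similar reduction exists when samples must be collected along trajectories.

## Appendix A. Proof of Lemma 5

We use Theorem 1 of Li et al. (2024), stated in our normalization. Consider an MDP with $A$ actions per state and known rewards in $[0,1]$, and let $\alpha\in(0,1]$. From $O\big(H\alpha^{-2}\ln(eSAH/(\alpha\delta'))\big)$ samples per pair, their algorithm returns a deterministic policy that is $\alpha$-optimal in all states with probability at least $1-\delta'$.

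First estimate each mean reward in $\mathcal R$ to within $\alpha/8$, using Hoeffding's inequality. This changes the value of any policy by at most $\alpha/8$. Next, pad the action sets to a common size with zero-reward self-loops, which can be simulated without samples. Apply the cited theorem with accuracy $\alpha/4$.

Replace any padding action in the output by an action of $\mathcal R$. This cannot lower the value, because rewards are nonnegative. The resulting policy satisfies $V^\pi\ge V^{\mathcal R}-\alpha/2$.

Finally, estimate $V^\pi(s)$ to within $\alpha/4$ in every state, using $O(\alpha^{-2}\ln(eS/\delta'))$ trajectories of length $O(H\ln(e/\alpha))$ per state. Let $L'$ be the estimate minus $\alpha/4$. Each of the three stages is given failure probability $\delta'/3$. ■

## Appendix B. Proof of Corollary 18

We use the following consequence of the Kiefer–Wolfowitz theorem (Lattimore et al., 2020, Section 4). Every finite set in $\mathbb R^d$ has a core subset of size $O(d\ln(2d))$ such that, if a linear function is known to within $\alpha$ on the core, weighted least squares recovers it to within $\alpha\sqrt{2d}$ on the whole set.

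Fix $s$ and $V$, and write $x=x_V$ and $\mathbb E_a=\mathbb E_{s,a}$. We may assume $\theta=\eta/\lambda\le1$, since otherwise we can decrease $\eta$ to $\lambda$. Suppose that we know numbers $u(a)\ge\mathbb E_ax^2+\theta$. Let $\xi$ be either $x^2$ or $x+\frac\lambda2x^2$, so that $|\xi|\le2|x|$ and $\mathbb E_a\xi$ is linear in $\phi_s(a)$.

Take a core for the vectors $\phi_s(a)/\sqrt{u(a)}$, and sample each core action $m\ge\ell/\theta$ times, where $\ell$ is a logarithmic confidence factor. By Bernstein's inequality, each core average has error $O(\sqrt{u(a)\ell/m})$. Least squares then has error $O(\sqrt{d\,u(a)\ell/m})$ for every action. Since $u\ge\theta$, for any $\kappa\le1$ we can estimate every $\mathbb E_a\xi$ to within $\kappa u(a)$ using $d^2/(\kappa^2\theta)$ samples, up to logarithms.

Start with $u\equiv2$. Estimate $\mathbb E_ax^2$ with $\kappa=1/4$, and replace $u$ by the estimate plus $u/4+\theta$. The new value lies between $\mathbb E_ax^2+\theta$ and $\mathbb E_ax^2+\theta+u/2$. After $\lceil\log_2(2/\theta)\rceil$ such rounds, $u(a)\le2\mathbb E_ax^2+3\theta$.

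Now estimate $\mathbb E_a[x+\frac\lambda2x^2]$ with $\kappa=\lambda/6$. Every estimate lies between $\mathbb E_ax-\eta/2$ and $\mathbb E_a[x+\lambda x^2]+\eta/2$, so the maximizer meets Definition 1. Choose $\ell$ so that all rounds succeed with probability at least $1/2$. This gives $T(\lambda,\eta)=d^2/(\lambda\eta)$ up to logarithms for $\eta\le\lambda$, and Theorem 6 completes the proof. ■
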